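\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Implicit Exploration Without Resets:\\
Regret Over a Single Lifetime in Unknown Finite MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret guarantee for capped implicit exploration (CIX) requires a process
that restarts on every round and sampling probabilities that the agent knows.
An agent with one continuing stream of experience has neither. We study such an
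agent in a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, fixed
unknown transitions, adversarial losses, and bandit feedback. Regret is measured
over $T$ steps against the stationary distributions of policies. If every
stationary policy mixes within a known time $\tau$, we show that a tabular
actor-critic variant of neural replicator dynamics has regret
$\widetilde O(\tau^{11/2}\sqrt{SAT})$ with high probability. The losses may be
fixed in advance or react to the agent after a delay of $\widetilde O(\tau)$
steps. The dependence on $S$, $A$, and $T$ is optimal up to logarithms. The agent
stores $O(SA)$ numbers and uses no importance weights. We also determine the
optimal expected regret against fixed loss sequences in every finite
communicating MDP in which no stationary policy has a periodic recurrent class.
Up to logarithms and MDP-dependent constants, it is $\sqrt T$ if every stationary
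policy has one recurrent class, and $T^{2/3}$ otherwise.
\end{abstract}

\section{Introduction}

Neural replicator dynamics (NeuRD; \citealp{hennes}) changes softmax policy
gradient so that it can minimize regret when rewards are non-stationary.
\citet{morrill} observed that its Monte Carlo update carries an importance
correction, and they introduced capped implicit exploration (CIX) to control the
resulting variance. Their theorem concerns a bandit problem over whole policies,
played out afresh on each round. Their experiments concern an actor-critic that
learns from one continuing stream. We ask what can be guaranteed in the second
situation. There, the probability that needs correcting is that of visiting a
state and action. It depends on unknown transitions and may be arbitrarily small.

We give two answers for finite MDPs. First, if all stationary policies mix, then
a model-free actor-critic with bounded updates attains the optimal dependence on
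$S$, $A$, and $T$, up to logarithms, with high probability
(Theorem~\ref{thm:fast}). With a suitable step size it also tracks a changing
comparator. Second, among communicating aperiodic MDPs, mixing is exactly what a
$\sqrt T$ rate requires. Every other such MDP has optimal rate $T^{2/3}$, which a
model-based use of CIX attains without knowing the transitions
(Theorems~\ref{thm:slow} and~\ref{thm:lower}, Corollary~\ref{cor}). To our
knowledge, earlier bounds with these rates for continuing MDPs with adversarial
losses and bandit feedback all require known transitions.

The first answer rests on two ideas. A critic that holds its latest sample and
lets it decay applies a CIX correction without knowing the probability involved.
An exploration signal that is quadratic in the familiarity of the near future
then replaces the induction over time steps that episodic analyses rely on.

\section{Background}

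\subsection{A Single Lifetime in a Markov Decision Process}

There are $S$ states and $A\ge2$ actions, and $x=(s,a)$ denotes a \emph{pair}. On
step $t=1,\dots,T$, the agent sees $s_t$, chooses $a_t$, and observes only the
\emph{loss} (negated reward) $\ell_t(x_t)\in[0,1]$. The next state is drawn from a
fixed unknown kernel $P(\cdot\mid x_t)$. The state is never reset. The losses are
\emph{fixed} if the functions $\ell_t$ are chosen in advance. They have
\emph{delay $j$} if $\ell_t$ may depend on $x_1,\dots,x_{t-j}$.

For a measure $d$ on pairs, write $d(s)=\sum_a d(s,a)$. A distribution $d$ is
\emph{invariant} if $d(s')=\sum_x d(x)P(s'\mid x)$ for all $s'$. These are the
stationary distributions of stationary, possibly randomized, policies. The
\emph{regret} on an interval $I$ of steps is
\[
 \rho_I=\sum_{t\in I}\ell_t(x_t)-\min_{d\text{ invariant}}\sum_{t\in I}\ip{d}{\ell_t},
\]
and $\rho^{1:T}$ is the regret over the whole lifetime.

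The MDP is \emph{$\tau$-mixing}, for an integer $\tau\ge1$, if under every
stationary policy the $\tau$-step state distributions from any two states are
within $1/2$ in total variation. Each policy $\pi$ then has a unique stationary
distribution $d^\pi$, and its chain is within $2^{-\lfloor j/\tau\rfloor}$ of
$d^\pi$ after $j$ transitions. For fixed losses, $\sum_t\ip{d^\pi}{\ell_t}$ is
therefore within $2\tau$ of the expected loss of actually running $\pi$. Mixing
places no lower bound on $d^\pi(s)$.

The MDP is \emph{communicating} if every state can be reached from every other.
We call it \emph{aperiodic} if no stationary policy has a periodic recurrent
class. The notation $\lesssim$ hides absolute constants.

\subsection{Implicit Exploration and Adversarial MDPs}

Implicit exploration \citep{kocak,neuix} divides a loss observed with probability
$p$ by $p+\eta$. CIX \citep{morrill} divides it by $\min\{1,p+\eta\}$. Both
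underestimate the losses of rarely sampled choices.

\citet{evendar} introduced continuing MDPs with adversarial losses, assuming
mixing, known transitions, and full monitoring. We follow them in placing one
experts algorithm at each state. \citet{neumdp} obtained $\widetilde O(\sqrt T)$
regret with bandit feedback, assuming known transitions and a lower bound on all
stationary probabilities. For losses that do not change, \citet{wei} gave a
model-free method based on spaced Monte Carlo returns, a device we also use.
Without mixing, \citet{chandra} and \citet{dai} treat communicating MDPs with
known transitions. For bandit feedback, the latter obtain $\widetilde O(T^{5/6})$
regret with a planning oracle and $\widetilde O(T^{2/3})$ inefficiently. Their
comparator is a policy run from the initial state, which can differ from ours
when that policy is periodic or converges slowly.

Unknown transitions are well understood in episodic MDPs of horizon $H$.
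Following \citet{jin} and \citet{luo}, \citet{kulkarni} obtained
$\widetilde O(H^{5/2}\sqrt{SAT})$ regret by delaying the use of observed losses,
and \citet{li} obtained the optimal $\widetilde O(H\sqrt{SAT})$. \citet{levy} give
a model-free, self-normalized method. These bounds do not directly give a
$\sqrt T$ rate here. Cutting a lifetime into episodes adds a boundary error of
order $\tau$ to each episode, and lengthening the episodes inflates the episodic
bound.

\section{A Critic as an Importance Correction}

Consider a table entry $q$ that is overwritten by a sampled return $Y$ with
probability $d$ on each round, and is then multiplied by $1-\beta$. An actor that
reads the entry on every round sees the same return repeatedly. The expected
total weight that it gives to this return is
\[
 \sum_{j\ge1}(1-\beta)^j(1-d)^{j-1}=\frac{1-\beta}{b},
 \qquad b=\beta+(1-\beta)d.
\]
Since $\max\{d,\beta\}\le b\le\min\{1,d+\beta\}$, the number $b$ is a smooth
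version of the CIX denominator. The correction is spread over many bounded
updates, and $d$ is never computed. Estimating an inverse probability by a
waiting time is the idea behind geometric resampling \citep{neubartok}. Here the
waiting takes place during the agent's own lifetime.

If $y$ is the mean of $Y$ and $q'$ is the next value of the entry, then
\begin{equation}\label{eq:identity}
 y-q=\underbrace{\frac{\beta y}{b}}_{\text{Implicit exploration bias.}}
 +\underbrace{\frac{\E[q']-q}{b}}_{\text{Nearly telescopes.}}.
\end{equation}
When $y$ changes adversarially, $q$ may be wrong on every round. Its errors still
cancel over time if $b$ changes slowly, and $b$ does change slowly because the
actor's updates are bounded.

\section{NeuRD with a Holding Critic}

Equation~\eqref{eq:identity} leaves an error at pairs that the comparator visits
and the agent rarely does. The usual remedy is a bonus at such pairs. However,
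the bonus has its own value function, which can be $\tau$ times larger and is
poorly estimated at the same pairs. Episodic analyses escape this circle by
working backward from the last step, as with the dilated bonuses of \citet{luo}.
A continuing process has no last step. We instead penalize a trajectory for being
familiar, and we scale the penalty by the familiarity of the previous trajectory
sampled from the same state.

Given $\delta\in(0,1]$ and a step size $\alpha$, set
\[
 \Lambda=\lceil4\log_2(2SAT/\delta)\rceil,\quad m=2\tau\Lambda,\quad
 \beta=100m\alpha,\quad\theta=\frac1{C\tau^2},\quad\eta=\frac{m\Lambda\beta}{\theta},
\]
where $C\ge1$ is a sufficiently large absolute constant.

\begin{definition}[NeuRD-Hold]
Divide time into blocks $\B_k=\{(k-1)m+1,\dots,km\}$ and follow policy $\pi_k$
during block $k$, with $\pi_1$ uniform. Maintain tables $q_k(x)$, $w_k(s)$, and
$n_k(x)$, all zero for $k\le3$. The \emph{novelty} and \emph{familiarity} of a
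pair are
\[
 p_k(s,a)=\max\Big\{\frac{\eta}{\eta+n_k(s,a)},\frac{A\eta}{A\eta+n_k(s)}\Big\},
 \qquad c_k=1-p_k.
\]
Draw a \emph{probe time} $t_k$ uniformly from $\B_k$ and accumulate
\[
 G_k=\frac1m\sum_{j=0}^{m-1}\ell_{t_k+j}(x_{t_k+j}),\qquad
 \zeta_k=\prod_{j=0}^{m-1}c_k(x_{t_k+j}),\qquad
 Y_k=\theta G_k+w_k(s_{t_k})\zeta_k.
\]
At the end of block $k+1$, update the critic:
\begin{align*}
 q_{k+3}(x)&=(1-\beta)\big[q_k(x)+\ind{x_{t_k}=x}(Y_k-q_k(x))\big],\\
 w_{k+3}(s)&=(1-\beta)\big[w_k(s)+\ind{s_{t_k}=s}(\zeta_k-w_k(s))\big],\\
 n_{k+3}(x)&=(1-\beta)n_k(x)+\beta\ind{x_{t_k}=x}.
\end{align*}
At the end of block $k$, update the actor:
\[
 \pi_{k+1}(a\mid s)=(1-\alpha^2)
 \frac{\pi_k(a\mid s)e^{-\alpha q_k(s,a)}}{\sum_{a'}\pi_k(a'\mid s)e^{-\alpha q_k(s,a')}}
 +\frac{\alpha^2}{A}.
\]
\end{definition}

The actor takes a tabular all-actions NeuRD step, followed by fixed share
\citep{herbster}. The critic consists of three interleaved copies, so that the
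process mixes between consecutive probes of each copy. The algorithm stores
$O(SA)$ numbers and spends $O(SA)$ operations per block on updates.

\begin{theorem}\label{thm:fast}
Suppose that the MDP is $\tau$-mixing, that the losses are fixed or have delay
$3m$, and that $0<\alpha\le1/(200m)$. With probability at least $1-\delta$,
NeuRD-Hold satisfies, on all intervals $I\subseteq\{1,\dots,T\}$ simultaneously,
\[
 \rho_I\lesssim\frac{\tau^4\Lambda^3}{\alpha}+\tau^7\Lambda^5SA\,\alpha\,|I|.
\]
In particular, let $1\le R\le T$ and
$\alpha=\sqrt{R/(SAT)}/(400\tau^{3/2}\Lambda)$. Then the regrets on any partition
of the lifetime into $R$ intervals sum to
$O\big(\tau^{11/2}\Lambda^4\sqrt{RSAT}\big)$.
\end{theorem}

\noindent\textbf{The proof is in Appendix~\ref{app:fast}.}
The case $R=1$ bounds $\rho^{1:T}$. If the next state is always uniform, then
$\tau=1$ and each state is a separate bandit problem. The standard bandit lower
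bound \citep{auer}, applied to each state and interval, gives
$\Omega(\sqrt{RSAT})$ for $T\ge RSA$. Thus only the logarithms and the dependence
on $\tau$ can be improved.

\section{Processes That Do Not Mix}

Call the MDP \emph{$(N,\kappa)$-accessible}, with $N\ge1$ and $\kappa>0$, if for
all $s,s'$ some time-dependent policy started at $s$ is at $s'$ after exactly $N$
steps with probability at least $\kappa$. Write $D=N/\kappa$. Every communicating
aperiodic MDP is accessible, because some power of the uniform policy's
transition matrix is positive.

The next algorithm runs mirror descent over a confidence polytope, as in
\citet{rosenberg} and \citet{jin}. It enters its chosen distribution by repeated
timed attempts, in the spirit of \citet{chandra}. It computes CIX estimates from
the probabilities that it \emph{intended} to realize. We show that implicit
exploration absorbs the discrepancy at a cost quadratic in the model error.

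\begin{definition}[Steered CIX]
Take $\Lambda$ as above with $\delta=1/T$, a block length $B$, and
$\eta\in(0,1]$. Let $\nu_k(x)$ count the transitions from $x$ before block $k$,
and let $\widehat P_n(\cdot\mid x)$ be the empirical law of the first $n$ of them.
Let $\C_k(x)$ contain the distributions $p$ on states such that
\[
 \Big|\sqrt{p(s')}-\sqrt{\widehat P_n(s'\mid x)}\Big|\le\sqrt{\Lambda/n}
 \quad\text{for all $s'$ and }1\le n\le\nu_k(x).
\]
Let $\Omega_k$ contain the distributions $z(x,s')=z(x)p_x(s')$ for which
$p_x\in\C_k(x)$ and $z(x)$ is invariant under the kernel $(p_x)_x$. Start with
$z_1$ uniform. Block $k$ has three parts.
\begin{enumerate}
\item Draw a target state from $z_k(s)=\sum_az_k(s,a)$. By backward induction, find
the policy and the time-dependent kernels from $\C_k$ that maximize the
probability $r$ of being at the target in exactly $N$ steps. Run that policy for
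$N$ steps. If it ends at the target, \emph{lock} with probability $\kappa/r$.
Repeat with a fresh target until locked or until the block ends.
\item Once locked, follow the policy $z_k(s,a)/z_k(s)$, defined arbitrarily where
$z_k(s)=0$, for the rest of the block.
\item Set
\[
 \widehat\ell_k(x)=\frac1B\sum_{t\text{ in block }k}
 \frac{\ind{\text{locked at }t,\ x_t=x}\,\ell_t(x)}{\min\{1,z_k(x)+\eta\}},
 \qquad
 z_{k+1}=\arg\min_{z\in\Omega_{k+1}}\eta\ip{z}{\widehat\ell_k}+\mathrm{KL}(z\|z_k).
\]
\end{enumerate}
If any part is infeasible, act arbitrarily from then on.
\end{definition}

Besides backward induction, each block requires one entropy projection onto a
polytope with $O(S^2A)$ variables and constraints.

\begin{theorem}\label{thm:slow}
Suppose that the MDP is $(N,\kappa)$-accessible, that $N$ and $\kappa$ are known,
and that the losses are fixed. With $B$ and $\eta$ chosen from $S,A,D,T$, steered
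CIX satisfies
\[
 \E[\rho^{1:T}]\lesssim S\,(DA^2\Lambda^2)^{1/3}\,T^{2/3}.
\]
\end{theorem}

The exponent is tight in every MDP that has two separate places to settle. This
follows by a short reduction from the switching-cost bound of \citet{dekel}.

\begin{theorem}\label{thm:lower}
Suppose that some stationary policy has two recurrent classes. For every agent,
even one that knows $P$, there are fixed losses with
$\E[\rho^{1:T}]=\Omega(T^{2/3}/\log T)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix a finite communicating aperiodic MDP with $A\ge2$. Up to logarithms and
MDP-dependent constants, the optimal expected regret against fixed losses is
$\sqrt T$ if every stationary policy has one recurrent class, and $T^{2/3}$
otherwise. The lower bounds hold with $P$ known. The upper bounds need only
$S,A,T$ and a valid $\tau$ or $(N,\kappa)$, respectively.
\end{corollary}

\noindent\textbf{The proofs are in Appendices~\ref{app:slow} and~\ref{app:lower}.}

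\section{Conclusion}

In finite communicating aperiodic MDPs, an agent without resets can attain the
same regret exponent whether or not it knows the transitions. When all stationary
policies mix, a model-free NeuRD actor with bounded updates suffices. Its critic
supplies the importance correction, and the critic's decay rate acts as the
implicit exploration parameter.

Our results are tabular, and they do not cover the unmodified NeuRD-CIX update.
Several questions remain. What is the best dependence on $\tau$ in
Theorem~\ref{thm:fast}, and on $S$, $A$, and $D$ in Theorem~\ref{thm:slow}? Can a
model-free agent attain $T^{2/3}$ without mixing, with polynomial constants? Does
the quadratic exploration signal remain effective with a neural critic?

\appendix

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

We use the following form of Freedman's inequality \citep[Theorem~1]{beygel}.

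\begin{lemma}\label{lem:freedman}
Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_j|\le U$ for a
constant $U$. With probability at least $1-e^{-\Lambda}$,
$\sum_j\xi_j\le U^{-1}\sum_j\E[\xi_j^2\mid\text{past}]+U\Lambda$.
\end{lemma}

The theorem is trivial if $\alpha<1/T$, so assume $\alpha\ge1/T$. Put
$\varepsilon=2^{-\Lambda}$. Then $\beta\le1/2$, $\varepsilon\le\beta^2/100$, and
$\beta\Lambda\le\eta$. Every stationary policy is within $\varepsilon$ of its
stationary distribution after $m-1$ transitions. Extend the process beyond step
$T$ with zero losses. Until we fix $C$ in the final proof, the constants hidden
by $\lesssim$ do not depend on $C$.

A \emph{cell} $i$ is either a pair or a state, with a state identified with its
set of pairs. Write $d_k=d^{\pi_k}$ and $b_k(i)=\beta+(1-\beta)d_k(i)$. For a
function $f_k$ on pairs, write $\bar f_k(s)=\sum_a\pi_k(a\mid s)f_k(s,a)$.

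Let $\F_1$ be trivial. For $k\ge2$, let $\F_k$ be generated by the trajectory
through the first state of block $k-1$, together with $t_1,\dots,t_{k-3}$. The
tables $q_k,w_k,n_k$, the policies $\pi_1,\dots,\pi_{k+1}$, and the loss functions
through block $k+1$ are $\F_k$-measurable. Probe $k$ is $\F_{k+3}$-measurable.
Given $\F_k$, the time $t_k$ is independent of the trajectory through block $k+1$.

\subsection{Stability}

\begin{lemma}\label{lem:actor}
For all $k,s,a$, we have
$e^{-5\alpha}\le\pi_{k+1}(a\mid s)/\pi_k(a\mid s)\le e^{5\alpha}$. For every set $J$
of consecutive blocks,
$\sum_{k\in J}(\bar q_k(s)-q_k(s,a))\lesssim\Lambda/\alpha+\alpha|J|$.
\end{lemma}

\begin{proof}
Let $\phi=\alpha/(3A)$. Since $0\le q_k\le2$, we have, entrywise,
\[
 (1-3\alpha)\pi_k+3\alpha\phi\le\pi_{k+1}\le e^{2\alpha}\pi_k+3\alpha\phi.
\]
By induction $\pi_k\ge\phi$. The ratio therefore lies in
$[1-3\alpha,e^{2\alpha}+3\alpha]$, which proves the first claim. Hoeffding's lemma,
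applied to the normalizer, gives
\[
 \alpha(\bar q_k(s)-q_k(s,a))\le\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}+3\alpha^2.
\]
Sum over $J$ and use $\log(1/\phi)\lesssim\Lambda$.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $k\ge2$ and let $i$ be a cell.
\begin{enumerate}
\item[(a)] $e^{-\beta/4}\le b_{k+3}(i)/b_k(i)\le e^{\beta/4}$.
\item[(b)] Let $t\in\B_k$. Let $g$ be a function of $(x_t,\dots,x_{t+m-1})$ that is
determined by $\F_k$ and lies in $[0,r]$ when $x_t\in i$. Let $y$ be its mean when
the window starts at $i$ and follows $\pi_k$. Then
$|\E[\ind{x_t\in i}g\mid\F_k]-d_k(i)y|\le\beta b_k(i)r$.
\item[(c)] For $t\in\B_{k+1}$, $\E[\ell_t(x_t)\mid\F_k]\le\ip{d_k}{\ell_t}+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run $\pi_k$ and $\pi_{k+3}$ for $m$ steps from the same state. Their path
probabilities differ by a factor of at most $e^{15\alpha m}=e^{0.15\beta}$, and
each last pair is within $\varepsilon$ of stationarity. Hence
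$d_{k+3}(i)\le e^{0.15\beta}d_k(i)+3\varepsilon$, and symmetrically. Since
$3\varepsilon\le0.03\beta^2$ and $b_k,b_{k+3}\ge\beta$, part (a) follows.

Given $\F_k$, compare the law of blocks $k-1,k,k+1$ with the law obtained by
following $\pi_k$ throughout. The density lies in $[e^{-\beta/10},e^{\beta/10}]$.
Under the second law, every pair in blocks $k$ and $k+1$ has a distribution within
$\varepsilon$ of $d_k$. This proves (c). It also bounds the error in (b) by
$(\beta d_k(i)/2+2\varepsilon)r\le\beta b_k(i)r$.
\end{proof}

\subsection{The Critic's Cumulative Error}

Define ranges for pairs and for states by
\[
 r_k(x)=\theta+\frac{n_k(x)}{n_k(x)+\eta},\qquad
 r_k(s)=\frac{n_k(s)+\beta}{n_k(s)+\beta+A\eta}.
\]
For each cell, $(1-\beta)n_k\le n_{k+3}\le n_k+\beta$. A map $z\mapsto z/(z+c)$ is
increasing, concave, and zero at zero. Together with $\beta/\eta\le\theta$, this
gives
\begin{equation}\label{eq:range}
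 (1-\beta)r_k(i)\le r_{k+3}(i)\le2r_k(i),\qquad r_k(i)\le2,\qquad
 c_{k+3}\ge(1-\beta)c_k.
\end{equation}
Since $\zeta_k\le c_k(x_{t_k})$, we have $Y_k\le r_k(x_{t_k})$ and
$\zeta_k\le r_k(s_{t_k})$. Induction then gives $q_k(x)\le r_k(x)$ and
$w_k(s)\le r_k(s)$.

Let $\E_{k,x}$ denote expectation over a path $x'_0=x,x'_1,\dots$ that follows
$\pi_k$, with the loss functions held fixed. The critic's targets are built from
\begin{align*}
 Q_{k,t}(x)&=\E_{k,x}\sum_{j<m}\ell_{t+j}(x'_j),&
 Q_k&=\frac1{m^2}\sum_{t\in\B_k}Q_{k,t},\\
 Z_k(x)&=\E_{k,x}\prod_{j<m}c_k(x'_j),&
 y_k(s,a)&=\theta Q_k(s,a)+w_k(s)Z_k(s,a).
\end{align*}
The next lemma treats both tables. Either the cells are the pairs and
$(h_k,f_k)=(q_k,y_k)$, or the cells are the states and $(h_k,f_k)=(w_k,\bar Z_k)$.
In both cases $h_k,f_k\in[0,r_k]$.

\begin{lemma}\label{lem:hold}
Fix a set $J$ of consecutive blocks with $\min J\ge2$, and fix $L\ge1$. Let $W_k$
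and $M_k$ be $\F_k$-measurable weights on cells such that
\[
 0\le W_k\le M_k,\qquad\sum_iM_k(i)\le1,\qquad W_{k+3}\ge W_k-L\beta M_k.
\]
With probability at least $1-6e^{-\Lambda}$,
\[
 \Big|\sum_{k\in J}\ip{W_k}{f_k-h_k}\Big|\lesssim\frac\Lambda\beta
 +L\sum_{k\in J}\sum_iM_k(i)\frac{\beta r_k(i)}{b_k(i)}.
\]
\end{lemma}

\begin{proof}
Treat each residue class of $J$ modulo $3$ separately. All sums below run over
one class, whose last element is $K$. Apply Lemma~\ref{lem:probe}(b) to the
sampled target and to the constant $h_k(i)$, and average over $t_k$. This gives an
approximate form of \eqref{eq:identity} at every cell:
\[
 \Big|f_k-h_k-\frac{\beta f_k+\E[h_{k+3}\mid\F_k]-h_k}{b_k}\Big|\le2\beta r_k.
\]
Put $u_k=W_k/b_k$. Since $b_k\le1$ and $f_k\le r_k$, it suffices to bound the
absolute values of
\[
 \sum_k\ip{u_k}{h_{k+3}-h_k}
 \qquad\text{and}\qquad
 \sum_k\xi_k,\quad\xi_k=\ip{u_k}{h_{k+3}-\E[h_{k+3}\mid\F_k]}.
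\]

For the first sum, fix a cell. Lemma~\ref{lem:probe}(a) gives
$u_{k+3}\ge(1-\beta)W_{k+3}/b_k$, so $u_k-u_{k+3}\le2L\beta M_k/b_k$. For any
sequence with $0\le g_k\le r_k$, summation by parts and \eqref{eq:range} give
\[
 \sum_ku_k(g_{k+3}-g_k)\le u_Kg_{K+3}+\sum_{k<K}(u_k-u_{k+3})g_{k+3}
 \le\frac{2M_K}{\beta}+4L\sum_kM_k\frac{\beta r_k}{b_k}.
\]
The choice $g=h$ gives the upper bound. The choice $g=r-h$ gives the lower bound,
because $u_k(r_{k+3}-r_k)\ge-\beta u_kr_k$. Now sum over cells.

For the second sum, $\xi_k$ is the centered version of $(1-\beta)u_k(i)$ times the
difference between the sampled target and $h_k(i)$, where $i$ is the probed cell.
Thus $|\xi_k|\le4/\beta$. By Lemma~\ref{lem:probe}(b), cell $i$ is probed with
conditional probability at most $2b_k(i)$. Hence
\[
 \E[\xi_k^2\mid\F_k]\le\sum_i2b_k(i)u_k(i)^2r_k(i)^2\le4\sum_iM_k(i)\frac{r_k(i)}{b_k(i)}.
\]
Apply Lemma~\ref{lem:freedman} to $\pm\xi_k$ with $U=4/\beta$.
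\end{proof}

We next compare this error with the novelty. Let $k_0=3\lceil1/\beta\rceil+2$.

\begin{lemma}\label{lem:trace}
With probability at least $1-4SATe^{-\Lambda}$, the following hold for all
$k_0\le k\le T$ and all $(s,a)$:
\begin{gather}
 \ip{d_k}{p_k}\lesssim SA\eta,\label{eq:cheap}\\
 \frac{\beta r_k(s,a)}{b_k(s,a)}
 +\sum_{a'}\pi_k(a'\mid s)\frac{\beta r_k(s,a')}{b_k(s,a')}
 +m\frac{\beta r_k(s)}{b_k(s)}\lesssim\theta p_k(s,a).\label{eq:covered}
\end{gather}
\end{lemma}

\begin{proof}
For a cell $i$, we have
$n_k(i)=\sum_j\beta(1-\beta)^{j-1}\ind{x_{t_{k-3j}}\in i}$, summed over $j\ge1$ with
$k-3j\ge1$. Let $n'$ be the same sum with each indicator replaced by its
probability given $\F_{k-3j}$. Lemma~\ref{lem:freedman} with $U=2\beta$ and a union
bound give $|n_k(i)-n'|\le n'/2+2\beta\Lambda$ for all $k$ and $i$, with the stated
probability.

For $k-3j\ge2$, Lemma~\ref{lem:probe}(b) places the conditional probability in
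$[b_{k-3j}(i)/2-\beta,\,2b_{k-3j}(i)]$. By Lemma~\ref{lem:probe}(a), $b_{k-3j}(i)$
is within a factor $e^{\beta j/4}$ of $b_k(i)$. Probe $1$ contributes at most
$\beta$. Summing the geometric series gives $n'\lesssim b_k(i)$. Keeping only the
first $\lceil1/\beta\rceil$ terms gives $b_k(i)\lesssim n'+\beta$. Therefore
\[
 n_k(i)\lesssim d_k(i)+\beta\Lambda\lesssim\Lambda b_k(i),\qquad
 d_k(i)\lesssim n_k(i)+\beta\Lambda.
\]
In particular, $n_k(i)+\eta$ and $d_k(i)+\eta$ agree up to constant factors.
Bounding the maximum in $p_k$ by a sum now gives \eqref{eq:cheap}.

For a pair $x$, we have $\beta(\eta+n_k(x))\lesssim\eta b_k(x)$ and
$\beta n_k(x)/b_k(x)\lesssim\beta\Lambda\le\theta\eta$. Hence
\[
 \frac{\beta r_k(x)}{b_k(x)}\lesssim\frac{\theta\eta}{\eta+n_k(x)},
\]
which bounds the first term of \eqref{eq:covered}. The second is bounded because
\[
 \sum_{a'}\frac{\pi_k(a'\mid s)\,\eta}{\eta+d_k(s)\pi_k(a'\mid s)}
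 \le\min\Big\{1,\frac{A\eta}{d_k(s)}\Big\}\lesssim\frac{A\eta}{A\eta+n_k(s)}.
\]
The third is at most a constant times $m\beta\Lambda/(A\eta+n_k(s))$, and
$m\beta\Lambda=\theta\eta$.
\end{proof}

\subsection{Exploration Without a Last Step}

The following inequality is the reason for the quadratic signal. It shows that a
comparator's advantage under that signal pays for all of the novelty that the
comparator encounters.

\begin{lemma}\label{lem:escape}
For every $k$ and every invariant $d$,
\[
 \Gamma_k:=\sum_{s,a}d(s,a)\bar Z_k(s)\big(\bar Z_k(s)-Z_k(s,a)\big)
 \ge\frac{\ip{d}{p_k}}{128\tau^2}-3\Lambda\big(\ip{d_k}{p_k}+\varepsilon\big).
\]
\end{lemma}

\begin{proof}
Drop the index $k$ from $Z,c,p,\Gamma$, and put $\sigma=\ip{d_k}{p}+\varepsilon$.
By mixing, removing the last factor from the product that defines $\bar Z(s')$
increases its mean by at most $\sigma$. Hence
\[
 Z(x)\le c(x)\sum_{s'}P(s'\mid x)\bar Z(s')+\sigma.
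\]
Draw $x=(s,a)\sim d$ and $s'\sim P(\cdot\mid x)$. Put $z=\bar Z(s)$ and
$z'=\bar Z(s')$. By invariance, $z$ and $z'$ have the same law, so
\begin{equation}\label{eq:energy}
 \Gamma+\sigma\ge\E[z^2-c(x)zz']=\tfrac12\E[(z-z')^2]+\E[p(x)zz'].
\end{equation}
Let $E_0=\{s:\bar Z(s)\le1/2\}$. If neither $s$ nor $s'$ is in $E_0$, then
$4zz'\ge1$. Thus
\begin{equation}\label{eq:split}
 \ip{d}{p}\le4\E[p(x)zz']+2d(E_0).
\end{equation}

It remains to bound $d(E_0)$. Let $E=\{s:\bar Z(s)<3/4\}$. Since
$1-\prod_jc(x'_j)\le\sum_jp(x'_j)$, stationarity and Markov's inequality give
$d_k(E)\le4m\sigma$. Let $\mu$ be a policy with stationary distribution $d$.
Consider the stationary policy that follows $\mu$ in $E$ and $\pi_k$ outside $E$.
Started from $d_k$, it behaves like $\pi_k$ until it meets $E$. It is therefore
outside $E$ after $\tau$ steps with probability at least
$1-(\tau+1)d_k(E)\ge1-8\tau m\sigma$.

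This combined policy also mixes. From \emph{any} state, it is therefore outside
$E$ after $\tau$ steps with probability at least $1/2-8\tau m\sigma$. Started in
$E$, it behaves like $\mu$ until it leaves $E$. So $\mu$ leaves $E$ within $\tau$
steps with at least the same probability.

A path that starts in $E_0$ and leaves $E$ within $\tau$ steps raises $\bar Z$ by
at least $1/4$. By Cauchy--Schwarz, its first $\tau$ squared increments sum to at
least $1/(16\tau)$. Running $\mu$ from $d$ gives
\[
 \tau\,\E[(z-z')^2]\ge\frac{d(E_0)\,(1/2-8\tau m\sigma)}{16\tau},
\]
so $d(E_0)\le32\tau^2\E[(z-z')^2]+16\tau m\sigma$. With \eqref{eq:energy} and
\eqref{eq:split}, this yields $\ip{d}{p}\le128\tau^2(\Gamma+\sigma)+32\tau m\sigma$.
Substitute $m=2\tau\Lambda$ and rearrange.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Given $I$, let $J=\{k\ge k_0:\B_k\cup\B_{k+1}\subseteq I\}$. For each pair $(s,a)$,
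apply Lemma~\ref{lem:hold} four times.
\begin{itemize}
\item For $q$, take $L=1$. Let $W_k=M_k$ be the point mass at $(s,a)$, and then the
distribution $\pi_k(\cdot\mid s)$ on the pairs at $s$. Lemma~\ref{lem:actor}
verifies the hypothesis.
\item For $w$, take $L=2m$ and let $M_k$ be the point mass at $s$. Use
$W_k=\bar Z_k(s)M_k$, and then $W_k=Z_k(s,a)M_k$. By \eqref{eq:range} and
Lemma~\ref{lem:actor},
$W_{k+3}\ge(1-\beta)^me^{-15\alpha m}W_k\ge W_k-2m\beta M_k$.
\end{itemize}
By \eqref{eq:covered}, each error is
$O(\Lambda/\beta+\theta\sum_{k\in J}p_k(s,a))$. The first two applications replace
$q_k$ by $y_k$ in Lemma~\ref{lem:actor}. The last two replace $w_k(s)$ by
$\bar Z_k(s)$. For an absolute constant $C_1$ that does not depend on $C$, we obtain
\begin{multline*}
 \sum_{k\in J}\Big[\theta\big(\bar Q_k(s)-Q_k(s,a)\big)
 +\bar Z_k(s)\big(\bar Z_k(s)-Z_k(s,a)\big)\Big]\\
 \le C_1\Big(\frac\Lambda\alpha+\alpha|J|+\theta\sum_{k\in J}p_k(s,a)\Big).
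\end{multline*}
This holds for all pairs, so we may average it under any invariant $d$, including
one chosen in hindsight. Fix $C=\max\{1,128C_1\}$. Lemma~\ref{lem:escape} then
cancels the novelty term. Put
$\Delta_k=\sum_{s,a}d(s,a)(\bar Q_k(s)-Q_k(s,a))$. By \eqref{eq:cheap},
\begin{equation}\label{eq:adv}
 \theta\sum_{k\in J}\Delta_k\lesssim\frac\Lambda\alpha+\Lambda SA\eta|J|.
\end{equation}

We now relate $\Delta_k$ to regret. Let
$v_{k,t}=\sum_{s,a}d(s)\pi_k(a\mid s)Q_{k,t}(s,a)$. Shifting the window by one step
and using the invariance of $d$ gives
\[
 \ip{d}{Q_{k,t}}=\ip{d}{\ell_t}+v_{k,t+1}-\sum_xd(x)\,\E_{k,x}[\ell_{t+m}(x'_m)].
\]
The last sum is within $\varepsilon$ of $\ip{d_k}{\ell_{t+m}}$. Therefore
\[
 \sum_{t\in\B_k}\big(\ip{d_k}{\ell_{t+m}}-\ip{d}{\ell_t}\big)
 \le m^2\Delta_k+\sum_{t\in\B_k}(v_{k,t+1}-v_{k,t})+m\varepsilon.
\]
We have $0\le v_{k,t}\le m$, and Lemma~\ref{lem:actor} gives
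$|v_{k+1,t}-v_{k,t}|\le m\beta$. Summed over $J$, the $v$ terms telescope to at most
$m+m\beta|J|$.

The realized loss of block $k+1$ lies in $[0,m]$ and is $\F_{k+3}$-measurable.
Apply Lemma~\ref{lem:probe}(c), and then Lemma~\ref{lem:freedman} with $U=m/\beta$
to each residue class. This gives
\[
 \sum_{k\in J}\sum_{t\in\B_k}\big(\ell_{t+m}(x_{t+m})-\ip{d_k}{\ell_{t+m}}\big)
 \lesssim\frac{m\Lambda}{\beta}+m\beta|J|.
\]
Only $O(m/\beta)$ steps of $I$ lie outside $\bigcup_{k\in J}\B_{k+1}$, and the
comparator's losses are non-negative. Combining these facts with \eqref{eq:adv} and
$|J|\le|I|/m$ yields
\[
 \rho_I\lesssim\frac{m^2\Lambda}{\theta\alpha}+\frac{m\Lambda SA\eta|I|}{\theta}
 \lesssim\frac{\tau^4\Lambda^3}{\alpha}+\tau^7\Lambda^5SA\alpha|I|.
\]
Over all intervals and pairs, the total failure probability is at most
$(24SAT^2+4SAT+3T^2)e^{-\Lambda}\le\delta$. Summing over $R$ intervals and
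substituting $\alpha$ gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Write $\Hel(p,q)=\sum_\omega(\sqrt{p(\omega)}-\sqrt{q(\omega)})^2$. We use two known
facts. First, for two laws of a finite sequence, $\Hel$ is at most an absolute
constant times the expected sum, under the first law, of the $\Hel$ distances
between their one-step conditional laws \citep{foster}. Second, entropic mirror
descent from a uniform start, with non-negative losses and nested convex sets,
satisfies
\begin{equation}\label{eq:md}
 \sum_{k\le K}\ip{z_k-z^*}{\widehat\ell_k}
 \le\frac{\log(S^2A)}{\eta}+\eta\sum_{k\le K}\ip{z_k}{\widehat\ell_k^{\,2}}
 \qquad\text{for all }z^*\in\Omega_K
\end{equation}
\citep[see, e.g.,][]{jin}.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Call block $k$ \emph{good} if $P(\cdot\mid x)\in\C_k(x)$ for all $x$. This is
determined when the block starts, and the good blocks form an initial segment.
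Chernoff's bound and $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ show that all blocks
are good except with probability $2S^2ATe^{-\Lambda}\le1/T$. Other blocks, and an
incomplete last block, cost at most $1+B$ in expectation. All sums below run over
complete good blocks. In these blocks the algorithm is feasible, and $\Omega_k$
contains $z^*(x,s')=d(x)P(s'\mid x)$, where $d$ is the best invariant distribution.

\emph{The intended law.} Condition on the start of block $k$. Define the
\emph{intended} law of the block by keeping the agent's rules and replacing $P$.
During an attempt, use the maximizing kernels. After locking, use a kernel from
$\C_k$ that witnesses $z_k\in\Omega_k$. Under this law, every attempt locks with
probability exactly $\kappa$, whatever its start and target. The state at locking
thus has law $z_k(s)$ and is independent of the locking time. It follows that the
intended probability of $\{\text{locked at }t,\ x_t=x\}$ is $\lambda_tz_k(x)$, where
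$\lambda_t\in[0,1]$ and $\sum_t(1-\lambda_t)\le D$.

\emph{The model error.} Let $h_k^2$ be the $\Hel$ distance between the true and
intended laws of the block. We claim that
\begin{equation}\label{eq:hel}
 \E\sum_kh_k^2\lesssim S^2A\Lambda^2.
\end{equation}
Put $\nu_k^+(x)=\max\{1,\nu_k(x)\}$. Any two members of $\C_k(x)$ have $\Hel$
distance at most $4S\Lambda/\nu_k^+(x)$. For the analysis, cut the block's record
just before the number of transitions from some $x$ within the block would exceed
$\nu_k^+(x)$. Let $\tilde h_k^2$ be the distance between the two laws of the cut
record, and let $\chi_k$ be the true probability of a cut. The intended probability
of a cut is at most $2\chi_k+2\tilde h_k^2$. Separating cut and uncut outcomes gives
$h_k^2\le3\tilde h_k^2+3\chi_k$. The first known fact bounds $\tilde h_k^2$, and a cut
makes one of the minima below equal to $1$. Hence
\[
 \E\sum_kh_k^2\lesssim S\Lambda\,\E\sum_x\sum_k
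 \min\Big\{1,\frac{\nu_{k+1}(x)-\nu_k(x)}{\nu_k^+(x)}\Big\}.
\]
Since $\min\{1,y\}\le\log_2(1+y)$, each inner sum is at most $1+\log_2T$. This
proves \eqref{eq:hel}.

\emph{The CIX error.} Let $u_t(x)$ be the true conditional probability of
$\{\text{locked at }t,\ x_t=x\}$, and let $b(x)=\min\{1,z_k(x)+\eta\}$. By data
processing,
\[
 \sum_x\big(\sqrt{u_t(x)}-\sqrt{\lambda_tz_k(x)}\big)^2\le h_k^2,\qquad
 \Prob[\text{not locked at }t]\le2(1-\lambda_t)+2h_k^2.
\]
Cauchy--Schwarz gives
$u_t(x)\le(\sqrt{z_k(x)}+h_k)^2\le(z_k(x)+\eta)(1+h_k^2/\eta)$. Also $u_t(x)\le1$ and
$b(x)\ge\max\{z_k(x),\eta\}$. Therefore
\[
 \frac{u_t(x)}{b(x)}\le1+\frac{h_k^2}{\eta},\qquad
 \sum_x\frac{u_t(x)}{b(x)}\le2SA+\frac{2h_k^2}{\eta}.
\]
These give three bounds, with expectations conditional on the start of the block:
\begin{align*}
 B\,\E\ip{z^*}{\widehat\ell_k}&\le\sum_t\ip{d}{\ell_t}+Bh_k^2/\eta,\\
 \E\sum_t\ell_t(x_t)&\le B\,\E\ip{z_k}{\widehat\ell_k}+2D+B(2SA\eta+4h_k^2),\\
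 \eta\,\E\ip{z_k}{\widehat\ell_k^{\,2}}&\le2SA\eta+2h_k^2.
\end{align*}
The second uses $1-z_k(x)/b(x)\le\eta/b(x)$. The third uses Jensen's inequality
over the steps of the block and $z_k\le b$. Combining them with \eqref{eq:md} and
\eqref{eq:hel},
\[
 \E[\rho^{1:T}]\lesssim\frac{DT}{B}+SA\eta T+\frac{BS^2A\Lambda^2}{\eta}.
\]
Let $\Psi=(DS^3A^2\Lambda^2T^2)^{1/3}$. If $\Psi\ge T$, the theorem is trivial.
Otherwise, $B=\lceil DT/\Psi\rceil$ and $\eta=\Psi/(SAT)$ make each term $O(\Psi)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

\citet{dekel} prove the following. For every randomized player of a two-armed
bandit, there are fixed losses $L_t(i)\in[0,1]$ for which the expected regret plus
the expected number of arm switches is $\Omega(T^{2/3}/\log T)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $E_1$ and $E_2$ be two recurrent classes of one policy. For each $s\in E_i$,
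choose an action $a(s)$ in that policy's support, and put
$X_i=\{(s,a(s)):s\in E_i\}$. Transitions from $X_i$ stay in $E_i$, so $X_i$ supports
an invariant distribution. Given bandit losses $L_t$, set $\ell_t=L_t(i)/2$ on $X_i$
and $\ell_t=1$ elsewhere. The comparator's loss is at most
$\frac12\min_i\sum_tL_t(i)$.

A bandit player can simulate the agent and the MDP. It pulls arm $i$ when
$x_t\in X_i$, and otherwise repeats its previous arm, starting with arm $1$. A pair
in $X_1$ is never followed immediately by a pair in $X_2$, nor the reverse. Each
switch is therefore immediately preceded by a step outside $X_1\cup X_2$. On that
step, the agent's loss exceeds half the player's loss by at least $1/2$. So the
agent's regret is at least half the sum of the player's regret and its number of
switches.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that every stationary policy has one recurrent class. Let $O_j$ be the set
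of policies whose $j$-step distributions from any two states are at total variation
distance less than $1/2$. These sets are open and increase with $j$. By
aperiodicity, they cover the compact set of stationary policies. One of them is
therefore the whole set, and the MDP is $\tau$-mixing for some $\tau$.
Theorem~\ref{thm:fast} with $R=1$ and $\delta=1/T$ gives the upper bound. Losses that
depend only on the action give the $\Omega(\sqrt T)$ lower bound of \citet{auer}.

Otherwise, Theorem~\ref{thm:lower} gives the lower bound. The MDP is accessible
because it is communicating and aperiodic, so Theorem~\ref{thm:slow} gives the
upper bound.
\end{proof}

\end{document}
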